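# How Accurately Must Variance-Reduced Momentum Be Stored? Tight Bounds for LiMuon-Type Optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction lowers the sample complexity of nonconvex stochastic optimization from $\epsilon^{-4}$ to $\epsilon^{-3}$, but it needs a momentum buffer as large as the model. The LiMuon optimizer compresses this buffer and keeps the complexity $O(\epsilon^{-3})$, provided that the relative compression error $\gamma$ is $O(\epsilon^2)$. We determine how far this condition can be relaxed. Among single-sample methods that build their steps from the rows of current gradients and of a compressed buffer, the worst-case sample complexity is
$$\Theta\big(\epsilon^{-3}+\sqrt{\gamma}\,\epsilon^{-4}\big),$$
with tight dependence on the rank, smoothness, noise and initial gap. Thus $\gamma=O(\epsilon^2)$ is necessary for the optimal rate, and every fixed $\gamma>0$ forces the exponent of SGD. The matching upper bound comes from a variant of STORM whose step is the part of the momentum that was not stored. For unbiased compressors, $\sqrt\gamma$ improves to $\gamma$, which is tight up to a logarithmic factor. Finally, we show that LiMuon itself can fail to converge once its condition on $\gamma$ is relaxed by a constant factor.

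## 1 Introduction

Optimizer states take a large share of the memory used to train large models. They are therefore often stored approximately, for example in few bits (Dettmers et al., 2022) or as low-rank factors. This is delicate for variance-reduced methods such as STORM (Cutkosky & Orabona, 2019), whose momentum carries information across about $\epsilon^{-2}$ iterations.

Several works combine STORM with the Muon optimizer of Jordan et al. (2024), including Sfyraki & Wang (2025) and Qian et al. (2025). The LiMuon optimizer of Huang et al. (2025) also replaces the momentum $M_t$ by a low-rank approximation $\hat M_t$. Its analysis uses this approximation only through the inequality $\|\hat M_t-M_t\|_F\le\gamma\|M_t\|_F$ (their Lemma A.4). Their Theorems 4.11 and 4.13 require
$$\gamma\le\frac{\beta}{3\sqrt r\,(1-\beta)},\tag{1}$$
where $\beta$ is the momentum parameter and $r$ is the smaller dimension of the weight matrix. For these theorems to give accuracy $\epsilon$, one needs $\beta=O(\epsilon^2/r)$. So (1) asks for almost lossless compression, and it is natural to ask whether a better analysis or a better optimizer can avoid it.

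Known lower bounds do not answer this question. Arjevani et al. (2023) proved the bound $\Omega(\epsilon^{-3})$ under mean-squared smoothness, and $\Omega(\epsilon^{-4})$ without it, for methods with exact memory. Drori & Shamir (2020) proved $\Omega(\epsilon^{-4})$ for SGD. Huang et al. (2022) studied worst-case compressors for messages, with exact local memory. Counterexamples are also known for particular low-rank methods, such as PowerSGD (Xie et al., 2025).

**Table 1.** Sample complexity of reaching $\mathbb E\|\nabla F(W)\|_*\le\epsilon$ with batch size one. The smoothness, noise level and initial gap are treated as constants.

| Result | Reference | Compression error | Sample complexity |
|---|---|---|---|
| Lower bound | Arjevani et al. (2023) | none | $\Omega(\epsilon^{-3})$ |
| LiMuon | Huang et al. (2025) | $\gamma=O(r^{-3/2}\epsilon^2)$ | $O(r^{3/2}\epsilon^{-3})$ |
| Lower bound | Theorem 4.4 | any $\gamma$ | $\Omega(r^{3/2}\epsilon^{-3}+\sqrt\gamma\,r^2\epsilon^{-4})$ |
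| ReSTORM | Theorem 4.8 | any $\gamma$ | $O(r^{3/2}\epsilon^{-3}+\sqrt\gamma\,r^2\epsilon^{-4})$ |
| Lower bound | Theorem 4.6 | any $\gamma$, unbiased | $\tilde\Omega(r^{3/2}\epsilon^{-3}+\gamma r^2\epsilon^{-4})$ |
| ReSTORM | Theorem 4.8 | any $\gamma$, unbiased | $O(r^{3/2}\epsilon^{-3}+\gamma r^2\epsilon^{-4})$ |
| LiMuon | Theorem 4.10 | $\gamma=51\beta/\sqrt r$ | can fail to converge |

We make four contributions.

1) We prove a lower bound in terms of $\gamma$ for all *row-span methods*. This class contains LiMuon with SVD or Newton–Schulz steps, under arbitrary adaptive learning rates and momentum parameters.

2) We give an optimizer, ReSTORM, that attains the lower bound for every $\gamma\in(0,1]$. At the optimal sample complexity, the tolerance (1) can therefore be enlarged by a factor of order $\sqrt r$, and by no more.

3) We show that an unbiased compressor with error $\gamma$ behaves like a general compressor with error $\gamma^2$, up to a logarithmic factor.

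4) We show that (1) is sharp up to a constant for LiMuon itself, even when the compressor is the truncated SVD.

### Notation

We write $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{op}$ for the Frobenius, nuclear and spectral norms, and $\|\cdot\|$ for the Euclidean norm. For $m\times n$ matrices, $r=\min(m,n)$, so that $\|A\|_*\le\sqrt r\|A\|_F$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Numbered constants stay fixed.

## 2 Preliminaries

We consider the problem
$$\min_{W\in\mathbb R^{m\times n}}F(W)=\mathbb E_\xi[f(W;\xi)].$$
The memory-saving version of LiMuon (its Option #2) starts from $M_0=\nabla f(W_0;\xi_0)$ and iterates
$$W_{t+1}=W_t-\eta U_tV_t^\top,\qquad M_{t+1}=\nabla f(W_{t+1};\xi_{t+1})+(1-\beta)\big(\hat M_t-\nabla f(W_t;\xi_{t+1})\big).\tag{2}$$
Here $M_t=U_t\Sigma_tV_t^\top$ is a compact SVD, and $\hat M_t$ is the stored approximation of $M_t$.

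**Definition 2.1.** Let $\gamma\in(0,1]$. A *$\gamma$-compressor* is a sequence of maps $\mathcal C_t$, each possibly using fresh randomness, such that $\mathbb E\|\mathcal C_t(M)-M\|_F^2\le\gamma^2\|M\|_F^2$ for all $M$. It is *unbiased* if $\mathbb E\,\mathcal C_t(M)=M$.

**Definition 2.2.** A *row-span method* with batch size $b$ starts from $W_{-1}=W_0=0$ and $\hat M_{-1}=0$. Iteration $t\ge0$ has three steps.

1. Draw $b$ fresh samples $\xi$, and evaluate $\nabla f(W_t;\xi)$ and $\nabla f(W_{t-1};\xi)$ for each.
2. Form a matrix $M_t$ whose rows are linear combinations of the rows of $\hat M_{t-1}$ and of these gradients. Store $\hat M_t=\mathcal C_t(M_t)$.
3. Choose a step $W_{t+1}-W_t$ whose rows are linear combinations of the rows of $\hat M_{t-1}$, $\hat M_t$ and these gradients.

The coefficients may be random and may depend on the entire past. The matrix $M_t$ may have any number of rows, so several buffers can be stacked in it.

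The polar factor of $M_t$ and its Newton–Schulz approximations have the form $BM_t$. Hence LiMuon is a row-span method. As in LiMuon, the weights serve only as query points. Otherwise $W_t-W_{t-1}$ would be a second, uncompressed buffer.

## 3 Our ReSTORM Optimizer

Algorithm 1 gives residual-step STORM (ReSTORM), which will show that our lower bounds are tight. We write $\nabla f(W;\mathcal B)$ for the average gradient over a batch $\mathcal B$ of $b$ samples.

> **Algorithm 1: ReSTORM**
>
> 1. **Input:** $\eta>0$, $\beta\in(0,\frac12]$ and $\alpha\in(0,\frac23]$. Set $\beta_t=\max\{\beta,\frac1{t+1}\}$ and $\eta_t=\eta\beta(1-\beta_{t+1})^2/\beta_{t+1}$.
> 2. **Initialize:** $M_0=\nabla f(W_0;\mathcal B_0)$.
> 3. **For** $t=0,\dots,T-1$, run lines 4–6.
> 4. Compute $\hat M_t=\mathcal C_t(M_t)$ and $\Theta_t=M_t-(1-\alpha)\hat M_t$.
> 5. Set $W_{t+1}=W_t-\eta_tD_t$, where $D_t=\Theta_t$ (**Option A**) or $D_t=\alpha M_t$ (**Option B**).
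> 6. Set $M_{t+1}=\nabla f(W_{t+1};\mathcal B_{t+1})+(1-\beta_{t+1})\big((1-\alpha)\hat M_t-\nabla f(W_t;\mathcal B_{t+1})\big)$.
> 7. **Output:** $W_t$ for $t$ uniform in $\{T/2,\dots,T-1\}$.

Line 6 is the recursion of LiMuon with an extra damping factor $1-\alpha$. Thus $\Theta_t$ is exactly the part of $M_t$ that is not carried forward, and Option A uses it as the step. The damping makes $\Theta_t$ positively aligned with $M_t$, whatever the compressor does. For an unbiased compressor, Option B steps along the conditional mean of $\Theta_t$.

When $\alpha\gg\beta$, the matrix $M_t$ is a heavily biased estimate of $\nabla F(W_t)$, and our analysis does not try to make this bias small. Instead, the step is chosen so that the first-order effect of the estimation error on the loss cancels the first-order effect of $\Theta_t$ on the squared error.

Reusing what a compressor discards goes back to error feedback (Stich et al., 2018), which keeps the residual in an exact buffer. DeMo (Peng et al., 2024) builds its step from components that it removes from the momentum. Zmushko et al. (2024) and Yang et al. (2026) use the residual of a gradient projection in the update. Reweighting the STORM correction appears in MARS (Yuan et al., 2024). Our potential function is a stochastic analogue of the energy for Hessian-driven damping in Alvarez et al. (2002).

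## 4 Complexity Analysis

This section states the results, and the Appendix proves them. We use the following assumptions. The first is Assumption 4.4 of Huang et al. (2025) with $L_1=0$, so our lower bounds also apply under their Frobenius-norm generalized smoothness.

**Assumption 4.1 (Mean-Squared Smoothness).** For all $W,W'$, we have $\mathbb E\|\nabla f(W;\xi)-\nabla f(W';\xi)\|_F^2\le L^2\|W-W'\|_F^2$.

**Assumption 4.2 (Bounded Variance).** For all $W$, we have $\mathbb E\nabla f(W;\xi)=\nabla F(W)$ and $\mathbb E\|\nabla f(W;\xi)-\nabla F(W)\|_F^2\le\sigma^2$.

**Assumption 4.3 (Bounded Gap).** We have $F(W_0)-\inf F\le\Delta$.

The complexity bounds are expressed through
$$\mathcal N(s)=\frac{r^{3/2}\Delta L\sigma}{\epsilon^3}+\sqrt{\frac sb}\;\frac{r^2\Delta L\sigma^2}{\epsilon^4},\qquad \bar N=\lceil\mathcal N(1)\rceil .$$

### 4.1 Lower Bound with General Compressors

**Theorem 4.4.** *There is an absolute constant $c\in(0,1)$ with the following property. Let $r,b\ge1$, $\gamma\in(0,1]$ and $0<\epsilon\le c\sqrt r\min\{\sigma,\Delta L/\sigma\}$. There are a problem on $\mathbb R^{r\times n}$ satisfying Assumptions 4.1–4.3, with $n$ polynomial in $r$ and $\bar N$, and a deterministic linear $\gamma$-compressor, such that every row-span method with batch size $b$ satisfies*
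$$\Pr\Big[\min_{t\le T}\|\nabla F(W_t)\|_*\ge2\epsilon\Big]\ge\frac34\qquad\text{whenever } bT\le c\,\mathcal N(\gamma).$$

**Remark 4.5.** Take $b=1$. The optimal complexity $O(r^{3/2}\Delta L\sigma\epsilon^{-3})$ can be guaranteed only if $\gamma=O(\epsilon^2/(r\sigma^2))$, which is the order of $\beta$ in LiMuon. For fixed $\gamma$, the complexity is $\Omega(\epsilon^{-4})$, even though the buffer has full size and full rank. The theorem concerns what follows from the error bound $\gamma$ alone. A particular compressor may do better than the worst case.

### 4.2 Lower Bound with Unbiased Compressors

**Theorem 4.6.** *Theorem 4.4 holds with a random unbiased $\gamma$-compressor in place of the deterministic one, if $\mathcal N(\gamma)$ is replaced by $\mathcal N\big(\gamma^2/\ln(8\bar N)\big)$.*

**Remark 4.7.** Both theorems follow from a statement that involves no compressor (Lemma B.5). If every step is built from the gradients of the last $H$ iterations, then $\Omega(\mathcal N(1/H))$ samples are needed. A general compressor can enforce $H=O(1/\gamma)$, and an unbiased one can enforce $H=\tilde O(1/\gamma^2)$.

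### 4.3 Convergence Analysis of ReSTORM

**Theorem 4.8.** *Let Assumptions 4.1–4.3 hold. Run Algorithm 1 in either of the following settings:*

- *Option A, any $\gamma$-compressor, and $\alpha=\max\{\beta,\frac{2\gamma}{1+2\gamma}\}$;*
- *Option B, any unbiased $\gamma$-compressor, and $\alpha=\max\{\beta,\frac{\gamma^2}{1+\gamma^2}\}$.*

*Let $\eta=\frac1{6L}\min\{1/\alpha,\sqrt{b/\alpha}\}$, and let $T\ge\frac2\beta\ln\frac e\beta$ be even. Then*
$$\frac2T\sum_{t=T/2}^{T-1}\mathbb E\|\nabla F(W_t)\|_F^2\le\frac{48\Delta}{\eta\beta T}+\frac{72\beta\sigma^2}{b}.$$

**Remark 4.9.** Put $s=\gamma$ for Option A and $s=\gamma^2$ for Option B, and let $b\le\min\{1/s,\sqrt r\sigma/\epsilon\}$. Choose $\beta=b\epsilon^2/(144r\sigma^2)$ and $T\ge96r\Delta/(\eta\beta\epsilon^2)$. The right side is then at most $\epsilon^2/r$, so the output satisfies $\mathbb E\|\nabla F\|_*\le\epsilon$. Since $\alpha b\le2$, we have $1/\eta=O(L\sqrt{(\beta+s)/b})$. The sample complexity is therefore
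$$O\Big(\mathcal N(s)+\frac{r\sigma^2}{\epsilon^2}\ln\frac{e\sqrt r\sigma}{\epsilon}\Big).$$
The second term is dominated for small $\epsilon$. This matches Theorem 4.4 up to a constant, and Theorem 4.6 up to a factor $O(\sqrt{\ln (8\bar N)})$.

### 4.4 The Tolerance of LiMuon

**Theorem 4.10.** *Let $1\le\hat r\le r/2$ and $0<\beta\le1/40$. There is a problem on $\mathbb R^{r\times r}$ satisfying Assumptions 4.1–4.3, with every $f(\cdot;\xi)$ being $L$-smooth, for which the following holds. Run (2) from $W_0=0$ with any $\eta>0$, taking $\hat M_t$ to be the best rank-$\hat r$ approximation of $M_t$. With probability at least $1/2$, for all $t\ge0$,*
$$\|\hat M_t-M_t\|_F\le\frac{51\beta}{\sqrt r}\|M_t\|_F\qquad\text{and}\qquad\|\nabla F(W_t)\|_F=\min\{\sqrt{\Delta L},\sigma/3\}.$$

**Remark 4.11.** The first inequality holds surely if the compressor leaves $M_t$ unchanged whenever truncation would violate it. This modification does not affect the event in the theorem. Hence the guarantee of LiMuon becomes false if the right side of (1) is multiplied by $153$. In particular, gaining the factor $\sqrt r$ requires a change of algorithm.

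## 5 Conclusion

We showed that storing variance-reduced momentum with relative error $\gamma$ costs $\Theta(\sqrt\gamma\,\epsilon^{-4})$ samples on top of the usual $\Theta(\epsilon^{-3})$. The tolerance assumed for LiMuon is sharp for that method, and it is within a factor of order $\sqrt r$ of the best possible for any row-span method. Our lower bounds use wide matrices and mean-squared smoothness. We have not proved them for individually smooth samples, and they do not cover entrywise nonlinear updates such as Adam's.

## Appendix A. Convergence Analysis of ReSTORM

In this appendix all norms are Frobenius norms. We write $\mathbb E_t$ for the expectation conditional on everything that precedes the call to $\mathcal C_t$.

**Lemma A.1.** *In both settings of Theorem 4.8, $\mathbb E_tD_t=\mathbb E_t\Theta_t$ and*
$$\mathbb E_t\Big[\langle M_t,D_t\rangle-\frac12\|\Theta_t\|^2-\frac1{6\alpha}\|D_t\|^2\Big]\ge\frac\alpha3\|M_t\|^2 .$$

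*Proof.* Note that $\Theta_t-\alpha M_t=(1-\alpha)(M_t-\hat M_t)$.

For Option A, we have $(1-\alpha)\gamma\le\alpha/2$. Also $\alpha\le\frac23$ gives $\frac12+\frac1{6\alpha}\le\frac1{2\alpha}$. So the left side is at least
$$\mathbb E_t\Big[\langle M_t,\Theta_t\rangle-\frac{\|\Theta_t\|^2}{2\alpha}\Big]=\frac{\alpha^2\|M_t\|^2-\mathbb E_t\|\Theta_t-\alpha M_t\|^2}{2\alpha}\ge\frac{3\alpha}8\|M_t\|^2 .$$

For Option B, we have $\mathbb E_t\Theta_t=\alpha M_t=D_t$ and $(1-\alpha)\gamma^2\le\alpha$. Hence $\mathbb E_t\|\Theta_t\|^2\le(\alpha^2+(1-\alpha)^2\gamma^2)\|M_t\|^2\le\alpha\|M_t\|^2$. The left side is at least $(\alpha-\frac\alpha2-\frac\alpha6)\|M_t\|^2$. ∎

**Proof of Theorem 4.8.** Let $\zeta_t=\nabla F(W_t)-M_t$. Line 6 gives
$$\zeta_{t+1}=(1-\beta_{t+1})(\zeta_t+\Theta_t)-Z_{t+1},$$
where $Z_{t+1}$ is the deviation of
$$\beta_{t+1}\nabla f(W_t;\mathcal B_{t+1})+\big(\nabla f(W_{t+1};\mathcal B_{t+1})-\nabla f(W_t;\mathcal B_{t+1})\big)$$
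from its mean over $\mathcal B_{t+1}$. By Assumptions 4.1 and 4.2, its conditional second moment is at most $\frac2b(\beta_{t+1}^2\sigma^2+L^2\eta_t^2\|D_t\|^2)$.

Set $\lambda=\eta\beta/2$ and $\Phi_t=F(W_t)+\frac\lambda{\beta_t}\|\zeta_t\|^2$. Then $\lambda(1-\beta_{t+1})^2/\beta_{t+1}=\eta_t/2$ and $\eta_t\le2\lambda/\beta_{t+1}\le\eta$. Since $F$ is $L$-smooth,
$$\mathbb E_t\Phi_{t+1}\le F(W_t)+\eta_t\,\mathbb E_t\Big[-\langle\zeta_t+M_t,D_t\rangle+\frac12\|\zeta_t+\Theta_t\|^2+\Big(\frac{L\eta}2+\frac{L^2\eta^2}b\Big)\|D_t\|^2\Big]+\frac{2\lambda\beta_{t+1}\sigma^2}b .$$
The terms linear in $\zeta_t$ cancel, because $\mathbb E_tD_t=\mathbb E_t\Theta_t$. The choice of $\eta$ gives $\frac{L\eta}2+\frac{L^2\eta^2}b\le\frac1{6\alpha}$. Since $\frac1{\beta_{t+1}}-\frac1{\beta_t}\le1$ and $\beta_{t+1}\le\frac12$, we also have
$$\frac{\eta_t}2-\frac\lambda{\beta_t}=\lambda\Big(\frac1{\beta_{t+1}}-\frac1{\beta_t}-2+\beta_{t+1}\Big)\le-\frac\lambda2 .$$
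Lemma A.1 now yields
$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\frac\lambda2\|\zeta_t\|^2-\frac{\eta_t\alpha}3\|M_t\|^2+\frac{2\lambda\beta_{t+1}\sigma^2}b .$$

For $t\ge T/2$ we have $\beta_{t+1}=\beta$, so $\eta_t\alpha/3\ge\eta\beta/12=\lambda/6$. Moreover, $\mathbb E\|\zeta_0\|^2\le\sigma^2/b$, $\beta_0=1$, and $\sum_{t=0}^T\beta_t\le\beta T+\ln(e/\beta)\le\frac32\beta T$. Summing over $0\le t<T$ and using $\|\nabla F(W_t)\|^2\le2\|\zeta_t\|^2+2\|M_t\|^2$, we obtain
$$\frac\lambda{12}\sum_{t=T/2}^{T-1}\mathbb E\|\nabla F(W_t)\|^2\le\Delta+\frac{3\lambda\beta T\sigma^2}b .$$
Multiplying by $24/(\lambda T)$ proves the theorem. ∎

## Appendix B. Proofs of the Lower Bounds

We first construct a problem over vectors. It is a chain in the sense of Carmon et al. (2020), but the next coordinate is revealed only inside a small ball. To advance, a method must therefore move along the current coordinate and also have little accumulated noise. Each sample puts its noise in fresh coordinates, an idea used by Drori & Shamir (2020). The noise varies with the query point through random Fourier features (Rahimi & Recht, 2007).

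### B.1 The Hard Instance

Fix an integer $K\ge2$ and reals $S\ge\nu\ge1$. Set
$$R=S/\nu,\qquad J=1024\bar N,\qquad P=\max\{8\bar N^2,K\},\qquad d=K+2JP\le3JP.$$
Write $x=(u,z)\in\mathbb R^d$, where $u\in\mathbb R^K$ and $z$ consists of $P$ blocks $z_i\in\mathbb R^{2J}$. Let $e_k$ be the unit vector of the coordinate $u_k$.

Let $\bar x=(\bar u,0)$ be the projection of $x$ onto the cube $[0,1]^K\times\{0\}$. Define
$$\rho(x)=\|x-\bar x\|,\qquad\theta(x)=\min\{1,R/\rho(x)\},\qquad\psi(s)=\max\{0,\min\{s,1-s\}\},$$
$$G_0(x)=\int_0^{\rho(x)}\min\{s,R\}\,ds-\sum_{k=1}^K\int_0^{u_k}\psi(s)\,ds .$$
With $\psi$ applied entrywise,
$$\nabla G_0(x)=\theta(x)(x-\bar x)-(\psi(u),0).\tag{3}$$

For a vertex $v$ of the cube, let $B(v)$ be the closed ball of radius $1/8$ around $v$. Let $\mathbf 1$ be the vertex whose $u$-coordinates all equal one. For $v\ne\mathbf 1$, let $k(v)$ be the first index $k$ with $v_k=0$.

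Fix a smooth function $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,\frac1{16}]$, $\chi=0$ on $[\frac18,\infty)$ and $|\chi'|\le24$. The objective is
$$G(x)=G_0(x)-\frac1{80}\sum_{v\ne\mathbf 1}\chi(\|x-v\|)\,u_{k(v)} .$$

**Lemma B.1.**

*(a) The function $G$ is $C$-smooth, and $G(0)-\inf G\le K$.*

*(b) If $u_K=0$, then $\|\nabla G(x)\|\ge1/80$.*

*(c) The vector $\nabla_zG(x)$ is a scalar multiple of $z$.*

*(d) If $k\ge2$, $u_k=0$, and $x$ lies in no ball $B(v)$ with $v_{k-1}=1$, then $\partial_{u_k}G(x)=0$.*

*Proof.* The first term in (3) is the projection of $x-\bar x$ onto the ball of radius $R$, and $x\mapsto x-\bar x$ is nonexpansive. So $G_0$ is $2$-smooth. The summands of $G-G_0$ have disjoint supports. Each has absolute value at most $\frac1{640}$, gradient norm at most $\frac1{80}(1+\frac{24}8)=\frac1{20}$, and Hessian norm at most $C$. Since $G(0)=0$ and $\int\psi=\frac14$, part (a) follows.

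The two terms in (3) have disjoint supports. The squared distance from $x$ to the nearest vertex is $\rho^2+\|\psi(u)\|^2$. If this distance is at least $\frac1{16}$, then $\|\nabla G\|\ge\frac1{16}-\frac1{20}=\frac1{80}$, using $R\ge1$. Otherwise $\|x-v\|<\frac1{16}$ for a vertex $v$, and $v\ne\mathbf 1$ because $u_K=0$. For $k=k(v)$ we then have $\partial_{u_k}G=-|u_k|-\frac1{80}$. This proves (b).

Parts (c) and (d) follow from (3), because the summand for $v$ has its gradient in $\mathrm{span}\{x-v,e_{k(v)}\}$. For (d), note that $x\in B(v)$ forces $v_k=0$ and $k(v)\ne k$. ∎

A sample is a triple $\xi=(\varsigma,i,\Omega)$ of independent variables. Here $\varsigma$ is a uniform sign, $i$ is uniform in $\{1,\dots,P\}$, and $\Omega\in\mathbb R^{J\times d}$ has independent standard Gaussian entries. With $\delta=R/\sqrt d$ and entrywise trigonometric functions, set
$$\varphi_\xi(x)=\frac1{\sqrt J}\big(\cos(\Omega x/R),\sin(\Omega x/R)\big),\qquad\omega(x;\xi)=\varsigma S\delta\,\langle\sin(z_i/\delta),\varphi_\xi(x)\rangle .$$
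The sample function is $g(x;\xi)=G(x)+\omega(x;\xi)$. Note that $\|\varphi_\xi(x)\|=1$.

**Lemma B.2.** *We have $\mathbb E\nabla g=\nabla G$. For an absolute constant $C_0$,*
$$\mathbb E\|\nabla\omega(x;\xi)\|^2\le C_0^2S^2,\qquad\mathbb E\|\nabla g(x;\xi)-\nabla g(x';\xi)\|^2\le C_0^2\nu^2\|x-x'\|^2 .$$
*If $z_i=0$, then $\nabla\omega(x;\xi)$ equals $\varsigma S\varphi_\xi(x)$ on block $i$ and vanishes elsewhere.*

*Proof.* Let $\iota_i$ embed $\mathbb R^{2J}$ as block $i$, let $\odot$ be the entrywise product, and let $\varphi'$ be the Jacobian of $\varphi=\varphi_\xi$. Then
$$\nabla\omega=\varsigma S\big[\iota_i(\cos(z_i/\delta)\odot\varphi)+\delta\,\varphi'^{\top}\sin(z_i/\delta)\big].$$
This gives the last claim, and the sign $\varsigma$ gives unbiasedness.

We have $\|\varphi\|_\infty\le J^{-1/2}$ and $\|\varphi'y\|=\|\Omega y\|/(R\sqrt J)$ for all $y\in\mathbb R^d$. For fixed $s\in[-1,1]^{2J}$, the Hessian of $\langle s,\varphi\rangle$ has the form $\Omega^\top\Gamma\Omega/(R^2\sqrt J)$ with $\Gamma$ diagonal and $\|\Gamma\|_{op}\le2$. Writing $y_{[i]}$ for block $i$ of $y$, the product rule gives
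$$\|\nabla\omega\|\le S\Big(1+\frac{\sqrt2\|\Omega\|_{op}}{\sqrt d}\Big),$$
$$\|\nabla^2\omega\,y\|\le\frac{\nu}{\sqrt J}\Big[\big(\sqrt d+\|\Omega\|_{op}\big)\|y_{[i]}\|+\Big(1+\frac{2\|\Omega\|_{op}}{\sqrt d}\Big)\|\Omega y\|\Big].$$

Now $\mathbb E\|y_{[i]}\|^2\le\|y\|^2/P$ and $\mathbb E\|\Omega y\|^4\le3J^2\|y\|^4$. Also $\Pr[\|\Omega\|_{op}>C(\sqrt J+\sqrt d+s)]\le2e^{-s^2}$ (Vershynin, 2018, Theorem 4.4.5), so $\mathbb E\|\Omega\|_{op}^4\le Cd^2$. Hence $\mathbb E\|\nabla\omega\|^2\le CS^2$. Independence of $i$ and $\Omega$, together with the Cauchy–Schwarz inequality, gives
$$\mathbb E\|\nabla^2\omega\,y\|^2\le C\nu^2\Big(\frac d{JP}+1\Big)\|y\|^2\le C\nu^2\|y\|^2.$$
Integrating along the segment from $x'$ to $x$ and using Lemma B.1(a) completes the proof. ∎

### B.2 The Observed Gradients

A *run* is a random sequence $x_{-1}=x_0=0,x_1,\dots,x_T$ with $bT\le\bar N$, generated as follows. Iteration $t$ draws $b$ fresh samples and evaluates their gradients at $x_t$ and $x_{t-1}$. The step $x_{t+1}-x_t$ lies in the span of the gradients of iterations $0,\dots,t$. A realization of the run is *$H$-local* if every such step lies in the span of the gradients of iterations $t-H+1,\dots,t$.

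**Lemma B.3.** *With probability at least $7/8$, the following event $\mathcal E$ holds. The indices $i$ of all samples are distinct, and every sample $\xi$ of every iteration $t$ satisfies*
$$\|\varphi_\xi(x_t)+\varphi_\xi(x_{t-1})\|\ge1,\qquad\|\varphi_\xi(x_t)-\varphi_\xi(x_{t-1})\|\ge\tfrac12\min\{1,\|x_t-x_{t-1}\|/R\}.$$

*Proof.* Two indices coincide with probability at most $\bar N^2/(2P)\le\frac1{16}$.

Condition on $x_t,x_{t-1}$ and put $a=\|x_t-x_{t-1}\|/R$. The case $a=0$ is trivial, so let $a>0$. The two squared norms equal $4-2\bar Y$ and $2\bar Y$, where $\bar Y$ averages $J$ independent copies of $Y=1-\cos(aZ)$ with $Z$ standard Gaussian. We have
$$\mathbb EY=1-e^{-a^2/2}\in[0.39\min\{1,a^2\},\,1],\qquad\mathbb EY^2\le4\min\{1,a^4\}.$$
By Chebyshev's inequality, $|\bar Y-\mathbb EY|\le\frac14\min\{1,a^2\}$ except with probability $64/J$. This inequality implies both bounds. A union bound over the samples costs at most $64\bar N/J=\frac1{16}$. ∎

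For the rest of this subsection and the next, fix a realization in $\mathcal E$. By induction, Lemma B.1(c) and Lemma B.2, the $z$-part of $x_t$ is supported on the blocks drawn before iteration $t$. So the last claim of Lemma B.2 applies to every gradient evaluation.

Each sample $\xi$ of iteration $t$ gives two *observations*
$$o=\frac{\nabla g(x_t;\xi)\pm\nabla g(x_{t-1};\xi)}{S\|\varphi_\xi(x_t)\pm\varphi_\xi(x_{t-1})\|}=n_o+s_o,\qquad s_o=\frac{\nabla G(x_t)\pm\nabla G(x_{t-1})}{S\|\varphi_\xi(x_t)\pm\varphi_\xi(x_{t-1})\|}.$$
The one with the minus sign is omitted if $x_t=x_{t-1}$. The observations span the same space as the gradients.

The sum and difference of two unit vectors are orthogonal, so the noise vectors $n_o$ form an orthonormal system in the $z$-coordinates. Moreover, $s_o$ is orthogonal to $n_{o'}$ whenever $o'$ belongs to the same or a later iteration.

We use two estimates. First, suppose a map $q$ satisfies $\|q(x_t)\|,\|q(x_{t-1})\|\le A$ and $\|q(x_t)-q(x_{t-1})\|\le A\|x_t-x_{t-1}\|/R$. Then Lemma B.3 gives
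$$\frac{\|q(x_t)\pm q(x_{t-1})\|}{S\|\varphi_\xi(x_t)\pm\varphi_\xi(x_{t-1})\|}\le\frac{4A}S.\tag{4}$$
Fix $k$, and let $\Pi$ be the orthogonal projection onto the coordinates $(u_k,z)$. The map $\Pi\nabla G$ is $C$-Lipschitz and bounded by $R+\frac12+\frac1{20}\le2R$. So (4) yields an absolute constant $C_1$ with
$$\|\Pi s_o\|\le C_1/\nu\qquad\text{for all }o.\tag{5}$$

Second, let $\mathcal O$ be a set of at most $\nu^2/(4C_1^2)$ observations, and let $p$ be orthogonal to $n_o$ for all $o\in\mathcal O$. By (5), $\|\sum_{o\in\mathcal O} w_o\Pi s_o\|\le\frac12\|w\|$ for any coefficients $w$. Therefore
$$\Big\|p+\sum_{o\in\mathcal O}w_o\Pi o\Big\|\ge\sqrt{\|p\|^2+\|w\|^2}-\tfrac12\|w\|\ge\tfrac12\sqrt{\|p\|^2+\|w\|^2}.\tag{6}$$

### B.3 Each Coordinate Costs $\Omega(S^2)$ Samples

**Lemma B.4.** *There are absolute constants $C_2\ge1$ and $c_1>0$ with the following property. Let $\nu=\min\{S,C_2\sqrt{Hb}\}$ and $bT<c_1(K-1)S^2$. Then every $H$-local realization in $\mathcal E$ satisfies $\|\nabla G(x_t)\|\ge1/80$ for all $t\le T$.*

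*Proof.* Let $\tau_0=0$. For $k\ge1$, let $\tau_k$ be the first $t\le T$ such that $x_t$ lies in a ball $B(v)$ with $v_k=1$, or $\infty$ if there is none. By Lemma B.1(d) and induction on the iteration,
$$\text{all observations of iterations before }\tau_{k-1}\text{ have zero }u_k\text{-coordinate.}\tag{7}$$
In particular, $\tau_k<\infty$ implies $\tau_{k-1}<\tau_k$. We will prove that
$$\tau_k<\infty\quad\Longrightarrow\quad b(\tau_k-\tau_{k-1})\ge c_1S^2.\tag{8}$$
Given (8), the bound on $bT$ forces $\tau_{K-1}=\infty$. Then all iterates have $u_K=0$ by (7), and Lemma B.1(b) finishes the proof.

Fix $k$ with $\tau_k<\infty$. Note that $\|\Pi x_{\tau_k}-e_k\|\le\frac18$.

**Case 1: $\nu=S$.** Write $x_{\tau_k}=y+\sum_{o\in\mathcal O}w_oo$, where $\mathcal O$ contains the observations of iterations $\tau_{k-1},\dots,\tau_k-1$, and $y$ is a combination of earlier ones. By (7), $\|\Pi y-e_k\|\ge1$. If $|\mathcal O|\le S^2/(4C_1^2)$, then (6) gives $\|\Pi x_{\tau_k}-e_k\|\ge\frac12$, a contradiction. Since $|\mathcal O|\le2b(\tau_k-\tau_{k-1})$, we obtain (8).

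**Case 2: $\nu=C_2\sqrt{Hb}$.** We take $C_2^2\ge8C_1^2$, so that (6) applies to the observations of any $H$ iterations.

*Step 1: virtual iterates.* A method can undo its recent steps, so we track the part of the iterate that it can no longer undo. Expand every step in the observations of its last $H$ iterations. Let $w_o^*$ be the sum of the coefficients of $o$ over all steps. Let $V_t$ be the sum of $w_o^*o$ over the observations of iterations at most $t$, so that $V_t=0$ for $t<0$.

Let $\mathcal O_t$ be the set of observations of iterations $t-H,\dots,t-1$. Older observations are not used in the step from $x_{t-1}$ to $x_t$ or in any later step. Hence
$$x_{t-1},x_t\in\mathcal X_t:=V_{t-H-1}+\mathrm{span}\,\mathcal O_t .$$
By (6), every $x\in\mathcal X_t$ and every vertex $v$ satisfy
$$\|x-v\|\ge\tfrac12\|\Pi V_{t-H-1}-v_ke_k\|.\tag{9}$$

Let $t_1$ be the first $t$ with $\|\Pi V_t-e_k\|\le\frac14$. By (9) at $t=\tau_k$, it exists and $t_1\le\tau_k-1$. Let $t_0$ be the last $t<t_1$ with $\|\Pi V_t-e_k\|\ge\frac12$. By (7), $t_0\ge\tau_{k-1}-1$. It therefore suffices to show $b(t_1-t_0)\ge c_1S^2$.

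Put $E=\Pi V_{t_0}-e_k$. Applying (6) to iteration $t_0+1$ gives $\frac12\|E\|\le\|\Pi V_{t_0+1}-e_k\|<\frac12$. Thus $\frac12\le\|E\|\le1$.

*Step 2: a conserved linear function.* Let $I$ be the set of observations of iterations $t_0+1,\dots,t_1$. Define
$$h=\frac E{\|E\|}+\sum_{o\in I}h_on_o,\qquad h_o=-\langle h,s_o\rangle .$$
This is a valid recursive definition, because $\langle h,s_o\rangle$ involves only coefficients from earlier iterations. Since $E\perp n_o$ for all $o\in I$, we have $\langle h,o\rangle=0$ for all $o\in I$. Also $\Pi h=h$ and $|\langle h,e_k\rangle|\le1$. Consequently,
$$\langle h,x-e_k\rangle=\|E\|\qquad\text{for all }x\in V_{t_0}+\mathrm{span}\,I.\tag{10}$$
Taking $x=V_{t_1}$ gives $\frac12\le\frac14\|h\|$, so $\|h\|\ge2$.

Write $\kappa_o=\langle o,e_k\rangle=\langle s_o,e_k\rangle$, and set
$$\Lambda=\sum_{o\in I}(\kappa_o^2+h_o^2).$$
Then $4\le\|h\|^2\le1+\Lambda$, so $\Lambda\ge3$. We now bound $\Lambda$ from above.

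*Step 3: early iterations.* The iterations $t_0+1,\dots,t_0+H+1$ contribute at most $4Hb$ observations to $I$. By (5), each of them satisfies
$$\kappa_o^2+h_o^2\le C_1^2(2+\Lambda)/\nu^2.\tag{11}$$

*Step 4: late iterations.* Let $t_0+H+2\le t\le t_1$. Then $\mathcal O_t\subseteq I$ and $\frac14<\|\Pi V_{t-H-1}-e_k\|<\frac12$. In particular, $\|\Pi V_{t-H-1}\|>\frac12$. By (9), the affine space $\mathcal X_t$ meets no ball $B(v)$, so $\nabla G=\nabla G_0$ on it. Equation (10) also holds on $\mathcal X_t$. From (3), for $x\in\mathcal X_t$,
$$\begin{aligned}\langle e_k,\nabla G(x)\rangle&=\theta(x)(u_k-\bar u_k)-\psi(u_k),\\ \langle h,\nabla G(x)\rangle&=\theta(x)\|E\|+\langle h,e_k\rangle\big[\theta(x)(1-\bar u_k)-\psi(u_k)\big].\end{aligned}\tag{12}$$

Put $\Lambda_t=\sum_{o\in\mathcal O_t}\kappa_o^2$, and write $x=V_{t-H-1}+\sum_{o\in\mathcal O_t}w_oo$. We record three facts on $\mathcal X_t$.

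- By (6) with $p=0$, two points $x,x'$ satisfy $\|w-w'\|\le2\|x-x'\|$. So $u_k$ is $2\sqrt{\Lambda_t}$-Lipschitz.
- By (6) with $p=\Pi V_{t-H-1}$, we have $\|w\|\le2\|\Pi x\|\le2(\rho(x)+1)$, so $\theta(x)\|w\|\le4R$. Also $|u_k-\bar u_k|\le|u_k-1|\le\frac12+\sqrt{\Lambda_t}\|w\|$. Hence $\theta(x)|u_k-\bar u_k|\le\frac12+4R\sqrt{\Lambda_t}$.
- Along any line traversed at unit speed, $|\theta'|\le\theta/R$ almost everywhere.

The functions $\psi(u_k)$, $\bar u_k$ and $u_k-\bar u_k$ are $1$-Lipschitz in $u_k$. By the product rule, both functions in (12) are therefore bounded by $A=3+8R\sqrt{\Lambda_t}$ and are $(A/R)$-Lipschitz on $\mathcal X_t$. Now (4) shows that every observation of iteration $t$ satisfies
$$\kappa_o^2+h_o^2\le2\Big(\frac{4A}S\Big)^2\le\frac C{S^2}+\frac{C\Lambda_t}{\nu^2}.\tag{13}$$

*Step 5: summation.* Each observation lies in at most $H$ of the sets $\mathcal O_t$. So the sum of $\Lambda_t$ over the late iterations is at most $H\Lambda$. Each iteration has at most $2b$ observations. Adding (11) and (13), we get
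$$\Lambda\le\frac{C_3Hb}{\nu^2}(1+\Lambda)+\frac{C_3\,b(t_1-t_0)}{S^2},$$
where the absolute constant $C_3$ does not depend on $C_2$. Choose $C_2^2\ge2C_3$. Then $C_3b(t_1-t_0)/S^2\ge(\Lambda-1)/2\ge1$, which proves (8). ∎

### B.4 From Vectors to Matrices

Let $n=rd(\bar N+1)$, and split the columns into groups $0,1,\dots,\bar N$ of size $rd$. We call group $0$ *visible*, since the loss will depend only on it.

**Lemma B.5.** *Let $H\ge1$ be an integer, and let $\epsilon$ be as in Theorem 4.4. There is a problem on $\mathbb R^{r\times n}$ that satisfies Assumptions 4.1–4.3, depends only on the visible columns, and has the following property.*

*Consider a method that starts and samples as in Definition 2.2, with $bT\le c\,\mathcal N(1/H)$. Suppose that the visible parts of the rows of its steps are linear combinations of rows of observed gradients. Then, outside an event of probability at most $1/8$, the following holds: if every step uses only the gradients of its last $H$ iterations, then $\min_{t\le T}\|\nabla F(W_t)\|_*\ge2\epsilon$.*

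*Proof.* Split the visible group into $r$ parts of size $d$, and let $W_{j,[j]}\in\mathbb R^d$ be part $j$ of row $j$. Define
$$\mathcal AW=r^{-1/2}\sum_{j=1}^rW_{j,[j]}.$$
Row $j$ of $\mathcal A^*y$ equals $y/\sqrt r$ on part $j$ and vanishes elsewhere. These rows are orthogonal, so $\|\mathcal A^*y\|_F=\|y\|$ and $\|\mathcal A^*y\|_*=\sqrt r\|y\|$.

Choose
$$\mu=\frac{160\epsilon}{\sqrt r},\quad S=\frac\sigma{C_0\mu},\quad\nu=\min\{S,C_2\sqrt{Hb}\},\quad\ell=\frac{C_0\mu\nu}L,\quad K=\Big\lfloor\frac\Delta{\mu\ell}\Big\rfloor .$$
The condition on $\epsilon$ ensures $S\ge1$ and $K\ge\lfloor\Delta L/(\mu\sigma)\rfloor\ge2$. Set
$$f(W;\xi)=\mu\ell\,g(\mathcal AW/\ell;\xi),\qquad\text{so that}\qquad\nabla f(W;\xi)=\mu\,\mathcal A^*\nabla g(\mathcal AW/\ell;\xi).$$
Lemmas B.1(a) and B.2 give Assumptions 4.1–4.3.

Every part of a linear combination of gradient rows lies in the span of the corresponding vectors $\nabla g$. Hence $x_t=\mathcal AW_t/\ell$ is a run, and it is $H$-local under the stated condition. Furthermore,
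$$(K-1)S^2\ge\frac{c\,\Delta L\sigma^2}{\mu^4\nu}\ge\frac{c\,\Delta L\sigma^2}{\mu^4}\Big(\frac\mu\sigma+\frac1{\sqrt{Hb}}\Big)\ge c\,\mathcal N(1/H).$$
After decreasing $c$, Lemmas B.3 and B.4 give $\|\nabla F(W_t)\|_*\ge\sqrt r\mu/80=2\epsilon$ for all $t\le T$. ∎

**Proof of Theorem 4.4.** Let $p=\lceil\pi/(2\gamma)\rceil$ and $\vartheta=\pi/(2p)\le\gamma$. Period $j\ge1$ consists of the iterations $(j-1)p,\dots,jp-1$. Write a row as $(y_0,\dots,y_{\bar N})$ according to the column groups. For $t$ in period $j\le\bar N$, let $Q_t$ be the orthogonal matrix that acts on rows by
$$(y_0,y_j)\mapsto(y_0\cos\vartheta-y_j\sin\vartheta,\ y_0\sin\vartheta+y_j\cos\vartheta)$$
and fixes the other groups. Later periods are never reached, and we put $Q_t=I$ there. Define $\mathcal C_t(M)=MQ_t$. Since $\|Q_t-I\|_{op}\le\vartheta$, we have $\|\mathcal C_t(M)-M\|_F\le\gamma\|M\|_F$ for every $M$.

Use the problem of Lemma B.5 with $H=2p\le6/\gamma$. By induction, every row of $\hat M_t$ is a linear combination of vectors $yQ_s\cdots Q_t$, where $y$ is a gradient row of an iteration $s\le t$. Such a row $y$ is supported on the visible group.

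Group $j$ is untouched before period $j$. So the visible part of $yQ_s\cdots Q_t$ is a scalar multiple of $y$. If $\{s,\dots,t\}$ contains a whole period, that period rotates the visible part by $\pi/2$ into a group that is never rotated again. The visible part is then zero.

Any $2p-1$ consecutive iterations contain a whole period. Hence the visible rows of $\hat M_{t-1}$, $\hat M_t$ and $W_{t+1}-W_t$ involve only the gradients of iterations $t-H+1,\dots,t$. Lemma B.5 and the inequality $\mathcal N(1/H)\ge\mathcal N(\gamma)/\sqrt6$ finish the proof. ∎

**Proof of Theorem 4.6.** Let $\mathcal C_t(M)=0$ with probability $\gamma^2/(1+\gamma^2)$, and $\mathcal C_t(M)=(1+\gamma^2)M$ otherwise. This compressor is unbiased, and its variance is $\gamma^2\|M\|_F^2$.

Take $H=\lceil2\gamma^{-2}\ln(8\bar N)\rceil+1$. The probability that some $H-1$ consecutive iterations among the first $T$ contain no erasure is at most $\bar Ne^{-\gamma^2(H-1)/2}\le\frac18$. Outside this event, every step uses only the gradients of its last $H$ iterations. Lemma B.5 gives the conclusion with probability at least $3/4$. ∎

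## Appendix C. The Counterexample for LiMuon

The truncated directions have no momentum, so LiMuon performs sign descent on them. Skewed noise then drives them uphill, as in the counterexample for SignSGD of Karimireddy et al. (2019). We choose the gradient so that this ascent offsets the descent in the stored directions, while one large entry keeps the relative truncation error small.

**Proof of Theorem 4.10.** Let $q=r-\hat r$, so that $q\ge r/2\ge\hat r$. Define
$$A=a\cdot\mathrm{diag}\Big(\frac q4,\underbrace{\frac14,\dots,\frac14}_{\hat r-1},\underbrace{1,\dots,1}_{q}\Big),$$
with $a>0$ chosen so that $\|A\|_F=\min\{\sqrt{\Delta L},\sigma/3\}$. Let $\Psi(s)=s$ for $s\ge0$, and $\Psi(s)=\Delta(e^{s/\Delta}-1)$ for $s<0$.

Let $\xi$ be a Bernoulli variable with mean $1/8$, and put $X(\xi)=a(8(1+\beta)\xi-\beta)$. Then $\mathbb EX=a$, $|X|\le9a$, and $\mathrm{Var}X=7(1+\beta)^2a^2\le8a^2$. Set
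$$f(W;\xi)=\Psi(\langle A,W\rangle)+(X(\xi)-a)\sum_{i>\hat r}W_{ii}.$$
Each sample function has smoothness at most $\|A\|_F^2/\Delta\le L$. The variance is at most $8qa^2\le8\|A\|_F^2\le\sigma^2$, and the initial gap is $\Delta$.

The running means of $\xi_0,\xi_1,\dots$ form a reverse martingale. By Doob's maximal inequality, with probability at least $1-4\,\mathbb E\xi=\frac12$,
$$\sum_{s=0}^t\xi_s\le\frac{t+1}4\qquad\text{for all }t\ge0.\tag{14}$$
We work on this event, on which $\xi_0=0$. We show by induction that the following hold for all $t$.

- We have $\langle A,W_t\rangle\ge0$.
- The matrix $M_t$ is diagonal, and its first $\hat r$ entries equal those of $A$.
- Its last $q$ entries equal $-\beta a$ if $t=0$, and $\beta X(\xi_t)$ if $t\ge1$.

These claims hold at $t=0$. Suppose they hold up to time $t$. For each $s\le t$, the polar factor of $M_s$ is diagonal, with $\hat r$ entries equal to $1$ and $q$ entries equal to $2\xi_s-1$. Therefore
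$$\langle A,W_{s+1}-W_s\rangle=-\eta a\Big(\frac{q+\hat r-1}4+q(2\xi_s-1)\Big)\ge\eta qa\Big(\frac12-2\xi_s\Big).$$
Summing over $s\le t$ and using (14) gives $\langle A,W_{t+1}\rangle\ge0$.

The last $q$ entries of $M_t$ have magnitude at most $9\beta a<a/4$. So the truncation removes exactly these entries. Both $W_t$ and $W_{t+1}$ lie in the region where $\Psi'=1$, so (2) becomes
$$M_{t+1}=\beta\nabla f(W_t;\xi_{t+1})+(1-\beta)\hat M_t.$$
This has the claimed form, which completes the induction.

Thus $\nabla F(W_t)=A$ for all $t$, and
$$\frac{\|\hat M_t-M_t\|_F}{\|M_t\|_F}\le\frac{9\beta a\sqrt q}{qa/4}=\frac{36\beta}{\sqrt q}\le\frac{51\beta}{\sqrt r}.\qquad∎$$
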